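# How Large Must a Spillway Be? Torricelli's Law under Critical Hawkes Rainfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dam of Di Girolami, Gaïgi, Ly Vath and Scotti. It is filled by a marked Hawkes process with exponential kernel and drained by a spillway whose discharge is proportional to the square root of the head. We ask whether raising the dam can make it arbitrarily unlikely that a flood overtops it before being drawn down. The marks are assumed to have a finite moment of some order above two. The answer is yes for subcritical rainfall and no for supercritical rainfall. At criticality, it is yes exactly when a normalised baseline intensity $\kappa$ is below one and the normalised spillway capacity $B$ is at least the positive zero of the parabolic cylinder function $D_{1-\kappa}(-B)$. For a dam of height $K$, the least overtopping probability is then of order $K^{-p/2}$ above this threshold, and of order $1/\log K$ at it. The exponent $p$ varies continuously with the spillway and is negative when the spillway is insufficient. It also governs subcritical rainfall: as the branching ratio $1-\varepsilon$ increases to one, the least mean drawdown time of a reservoir of unlimited height is of order $\varepsilon^{p-1}$.

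## 1 Introduction

When storms become more clustered, the owner of a dam has two structural remedies: a higher wall or a larger spillway. The first stores more of a flood, and the second removes it faster. This paper determines, in a model of self-exciting rainfall, when height can replace discharge capacity.

The model is due to Di Girolami et al. [7]. Each storm raises both the water level and the rate of future storms, and the spillway obeys Torricelli's law. Those authors study a switching problem for a dam of fixed size, and find numerically that the optimal level falls as the self-excitation grows. We keep their dynamics and consider a safety criterion. Starting above a safe level, the manager minimises the probability that the water reaches the crest $K$ before returning to that level. Does this probability vanish as $K\to\infty$, and how fast?

The question is delicate because the two ingredients of the model have the same scaling. A critical Hawkes intensity is of order $t$ at time $t$, so the accumulated rain is of order $t^2$ (see Horst and Xu [10], and Jaisson and Rosenbaum [11] for the nearly critical case). At a level of order $t^2$, Torricelli's law gives a discharge of order $t$, like the inflow. Neither flow dominates, and the constants decide. Branching ratios near one are of practical interest: Deschatre et al. [6] report fitted values such as $0.95$ for rainfall, although with a power-law kernel, which is not treated here.

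For inputs with independent increments, storage processes with a general release rule are well understood. Exit probabilities, emptiness and recurrence were studied by Harrison and Resnick [9], Brockwell and Chung [4] and Brockwell et al. [5]. Brešar et al. [3] recently obtained quantitative results. In their setting, an input tail $x^{-\alpha}$ and a release $h^\gamma$ give transience if $\alpha+\gamma<1$ and positive recurrence if $\alpha+\gamma>1$. Critical clusters and Torricelli's law correspond to the boundary point $\alpha=\gamma=1/2$. Moreover, a cluster cannot be treated as one jump, since it lasts as long as the spillway takes to remove it. For Hawkes input, the closest results we know concern ruin with subcritical arrivals and a constant premium rate [12, 15, 16], the analogue of a constant release.

We answer the question for all parameter values, assuming a moment of order above two for the marks. The critical case depends on two dimensionless numbers, a baseline intensity $\kappa$ and a spillway capacity $B$. The risk vanishes with the height exactly when

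$$\int_0^\infty (x-B)\,x^{\kappa-1}e^{-(x-B)^2/2}\,dx\le 0 .$$

For $\kappa<1$ this means $B\ge B_*(\kappa)$, and for $\kappa\ge1$ it never holds. We then identify one exponent $p(\kappa,B)$ that gives, up to constant factors, the overtopping probability and the tail of the drawdown time at criticality, and the mean drawdown time just below criticality. To our knowledge, the threshold and the exponent are new.

The method combines two classical ideas. Averaging a radial growth rate over an angular diffusion goes back to Khasminskii [13], and Baxendale and Stroock [1] estimate exit probabilities through the second zero of a moment Lyapunov function. Correcting approximately harmonic functions into sub- and supermartingales is the method of Lamperti [14]. A large-scale eigenfunction is also used as a Lyapunov function in [18], for quadratic Hawkes processes. Our estimates apply directly to the jump process.

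Sections 2 and 3 present the model and the drawdown problem. Section 4 constructs the threshold and the exponent and proves the main results, Theorems 4.1–4.3. Section 5 evaluates the threshold for the parameters of [7], and Section 6 concludes.

## 2 The rainfall and reservoir model

Fix $a,b,c,g,\beta>0$, $\varphi_0\ge0$ and levels $h_0<0<h_-$. Let $Z$ be a marked point process with compensator $\lambda_{t-}\pi(dz)\,dt$, where $\pi$ is a probability on $(0,\infty)$, and let $\Theta_1$ be its first jump time. As in [7], the level and the intensity satisfy

$$
\begin{cases}
dH_t=-\Big(I_t\dfrac{\varphi_0}{H_t-h_0}+\beta_t\sqrt{2g(H_t-h_0)}\Big)dt+dZ_t, & H_0=h\ge0,\\[2mm]
d\lambda_t=a(b-\lambda_t)\,dt+c\,dZ_t, & \lambda_0=\ell\ge b .
\end{cases}
$$

A control $\alpha$ consists of a progressively measurable turbine status $I_t\in\{0,1\}$ and spillway opening $\beta_t\in[0,\beta]$. Thus $\beta$ is the capacity $\beta^{max}$ of [7]. Outflow stops while the reservoir is empty, so the largest outflow is

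$$\nu(h)=\frac{\varphi_0}{h-h_0}+\beta\sqrt{2g(h-h_0)}\quad(h>0),\qquad \nu(0)=0 .$$

The low-flow constraint of [7] may be added without changing the results, provided full opening satisfies it.

**Standing assumption.** $\int z^{2+\eta}\,\pi(dz)<\infty$ for some $\eta\in(0,1]$.

Let $m$ and $m_2$ be the first two moments of $\pi$, and set

$$c_*=\frac am,\qquad \varepsilon=1-\frac c{c_*},\qquad \kappa=\frac{2bm^2}{a\,m_2},\qquad B=\frac\beta a\sqrt{\frac{2gm}{m_2}} .$$

The branching ratio is $cm/a=1-\varepsilon$, so the rainfall is critical when $c=c_*$.

Only $c$ and the height $K$ will vary. We write $C$ for positive constants independent of both, and use $\lesssim$ and $\asymp$ for one- and two-sided bounds with such constants.

## 3 The drawdown problem and its generator

Define $\tau^\alpha=\inf\{t:H^\alpha_t\le h_-\}$ and $T_K^\alpha=\inf\{t:H^\alpha_t\ge K\}$. The process is not stopped at $T^\alpha_K$, so $\tau^\alpha$ is the drawdown time of a reservoir of unlimited height. For $h_-<h<K$, the least overtopping probability is

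$$\psi(K)=\inf_\alpha\mathbb P(T_K^\alpha<\tau^\alpha).$$

Symbols without a superscript refer to full opening, $I\equiv1$ and $\beta_t\equiv\beta$. Then $(H,\lambda)$ is a strong Markov process. Both coordinates jump upwards and are nonincreasing between jumps. We begin with comparison properties.

**Proposition 3.1.**

1. *We have $\tau\le\tau^\alpha$ for every $\alpha$. Moreover $\psi(K)=\mathbb P(T_K<\tau)$, which decreases to $\mathbb P(\tau=\infty)$ as $K\to\infty$.*
2. *From a given initial state, the processes $(H,\lambda)$ can be coupled to be nondecreasing in $c$.*
3. *For all $t$, $\lambda_t-cH_t\le\ell\vee M$, where $M=b+(c\vee c_*)\sup_{h\ge0}(\nu(h)/a-h)$.*
4. *On a bounded set of initial states, $\tau\wedge\Theta_1\le t_0$ and $\mathbb P(\tau<\Theta_1)\ge q_0$, for some $t_0,q_0>0$ independent of $c$.*
5. *Given $h>h_-$ and $A>0$, the probability that $\lambda$ exceeds $A$ before $\tau$ has a positive lower bound, uniform in $c\ge c_*/2$.*

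*Proof.* Use the Poisson embedding [2]: a point $(t,s,z)$ of a Poisson measure with intensity $dt\,ds\,\pi(dz)$ is a storm if $s\le\lambda_{t-}$. There is no explosion, since $m<\infty$ and the rate is linear. As $\lambda\ge b$, the storms include a marked Poisson process of rate $b$.

(1) Up to $\tau\wedge\tau^\alpha$, the difference $H-H^\alpha$ is absolutely continuous, with derivative at most $\nu(H^\alpha)-\nu(H)\le C|H-H^\alpha|$. Gronwall's lemma for its positive part gives $H\le H^\alpha$. Hence $\tau\le\tau^\alpha$ and $\{T_K<\tau\}\subset\{T^\alpha_K<\tau^\alpha\}$. The Poisson storms eventually bring more than $K+\sup_{[0,K]}\nu$ in one unit of time, so $T_K<\infty$ a.s. Non-explosion gives $T_K\uparrow\infty$.

(2) The deterministic flows preserve order. While the intensities are ordered, each storm of the smaller process is also a storm of the larger one.

(3) The process $\Delta=\lambda-cH$ has no jumps, and $\dot\Delta=ab-a\Delta+c(\nu(H)-aH)\le a(M-\Delta)$.

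(4) Without rain, the level reaches $h_-$ in bounded time while the intensity stays bounded.

(5) There is a deterministic $t_1>0$ with $\tau>t_1$. We have $\lambda_{t_1}\ge ce^{-at_1}Z_{t_1}$, and the Poisson storms make $Z_{t_1}$ arbitrarily large with positive probability. ∎

For $c\le c_*$ we use coordinates adapted to the scaling. Put $\sigma=a^2m_2/(2m^2)$ and

$$U=\frac\lambda\sigma,\qquad Y=\sqrt{\frac{2(H-h_0)}{m\sigma}},\qquad X=(U,Y).$$

Since $h_0<0$, we have $Y\ge y_0>0$. We write $v=(u,y)$ for a state, $|v|$ for its Euclidean norm, and $\mathbb P_v$ for the law started there.

Let $\xi=az/(m\sigma)$ with $z\sim\pi$, so that $\sigma\mathbb E\xi=a$ and $\sigma\mathbb E\xi^2=2$. The generator of $X$ is

$$\mathcal GF(v)=(\kappa-au)F_u-\frac{\tilde\nu}{y}F_y+\sigma u\,\mathbb E[F(v')-F(v)],$$

where $\tilde\nu=\nu/(m\sigma)=By+O(1)$ and

$$v'=(u',y')=\big(u+(1-\varepsilon)\xi,\ \sqrt{y^2+2\xi/a}\,\big).$$

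In particular,

$$\mathcal Gu=\kappa-a\varepsilon u,\qquad \mathcal G(y^2/2)=u-\tilde\nu. \tag{3.1}$$

We compare $\mathcal G$ with the homogeneous operator

$$\mathcal L=u\,\partial_u^2+\kappa\,\partial_u+\Big(\frac uy-B\Big)\partial_y .$$

Let $\mathcal S_q$ be the set of smooth functions $F$ on $[0,\infty)^2\setminus\{0\}$ such that $\nabla F$ is homogeneous of degree $q-1$ and $F_y(u,0)=0$. To control overshoots of a radius $n$, write $\hat v=v\min(1,2n/|v|)$ and $\hat F(v)=F(\hat v)$.

**Proposition 3.2.** *Let $F\in\mathcal S_q$ with $q\le2$. Uniformly in $\varepsilon\in[0,1/2]$, in $n$, and in states with $|v|\le n$,*

$$|\mathcal G\hat F(v)-\mathcal LF(v)|\lesssim |v|^{q-1}\big(|v|^{-\eta}+\varepsilon|v|\big).$$

*Proof.* Put $R=|v|\ge y_0$. Since $F_y(u,0)=0$, the function $\Psi=F_y/y$ is smooth on the punctured closed quadrant, and it is homogeneous of degree $q-2$. We have $0\le y'-y\le\xi/(ay_0)$, and every point of $[u,u']\times[y,y']$ has norm at least $R$. Taylor's formula gives

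$$F(u',y')-F(u',y)=\int_y^{y'}\Psi(u',s)\,s\,ds=\frac\xi a\Psi(v)+O(\xi^2R^{q-3}),$$

$$F(u',y)-F(v)=(1-\varepsilon)\xi F_u+\tfrac12(1-\varepsilon)^2\xi^2F_{uu}+O\big(\xi^2R^{q-2}\min(1,\xi/R)\big).$$

Using $\min(1,\xi/R)\le(\xi/R)^\eta$, we obtain

$$\mathcal GF=(\kappa-a\varepsilon u)F_u+(1-\varepsilon)^2uF_{uu}+(u-\tilde\nu)\Psi+O(R^{q-1-\eta}).$$

This proves the bound for $\mathcal GF$.

Replacing $F$ by $\hat F$ matters only when $|v'|>2n$. In that case $\xi\gtrsim|v'|\ge n$, and

$$|F(v')-\hat F(v')|\lesssim\int_{2n}^{|v'|}s^{q-1}ds\lesssim n^{q-2}\xi^2.$$

The generator therefore changes by $O(Rn^{q-2-\eta})=O(R^{q-1-\eta})$. ∎

## 4 Characterization of the critical spillway

### 4.1 The threshold and the exponent

Set $x=u/y$ and $\varpi(x)=x^{\kappa-1}e^{Bx-x^2/2}$. Direct differentiation gives

$$\mathcal L\big(y^qf(x)\big)=y^{q-1}\mathcal A_qf(x),\qquad \mathcal A_qf=\frac{(x\varpi f')'}{\varpi}+q(x-B)f . \tag{4.1}$$

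Here $\varpi^{-1}(x\varpi f')'=xf''+(\kappa+Bx-x^2)f'$. Since $y\,\mathcal L\log y=x-B$, we are led to the average

$$\Lambda(B)=\frac{\int_0^\infty(x-B)\,\varpi\,dx}{\int_0^\infty\varpi\,dx}.$$

**Proposition 4.1.** *We have $\Lambda(B)=D_{1-\kappa}(-B)/D_{-\kappa}(-B)$. If $\kappa\ge1$, then $\Lambda>0$. If $\kappa<1$, then $\Lambda$ has a unique positive zero $B_*(\kappa)$, and it is positive before this zero and negative after it. Moreover $B_*(\kappa)\to\infty$ as $\kappa\uparrow1$.*

*Proof.* We have $\Lambda=J'/J$, where

$$J(B)=\int_0^\infty x^{\kappa-1}e^{-(x-B)^2/2}dx=\Gamma(\kappa)\,e^{-B^2/4}D_{-\kappa}(-B).$$

The last equality is the standard integral representation. Together with $(e^{-z^2/4}D_s(z))'=-e^{-z^2/4}D_{s+1}(z)$, it gives the formula; see [8, §§12.5, 12.8].

For $\kappa\ge1$, integration by parts shows that $J'>0$. For any $\kappa$, the identity $\int(x\varpi)'=0$ yields

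$$\Lambda'=\kappa-1-\Lambda(\Lambda+B),\qquad \Lambda(0)=\sqrt2\,\frac{\Gamma((\kappa+1)/2)}{\Gamma(\kappa/2)}>0. \tag{4.2}$$

If $\kappa<1$, then $\Lambda'\le\kappa-1<0$ at every $B\ge0$ where $\Lambda\ge0$. Hence $\Lambda$ crosses zero exactly once. The last assertion follows from continuity in $\kappa$ and positivity at $\kappa=1$. ∎

For locally absolutely continuous $f$ on $(0,\infty)$, put

$$\mathcal D(f)=\int xf'^2\varpi,\qquad \mathcal N(f)=\int\frac{f^2\varpi}{\sqrt{1+x^2}},$$

and define

$$\mu(q)=\sup\Big\{q\int(x-B)f^2\varpi-\mathcal D(f)\ :\ \mathcal D(f)<\infty,\ \mathcal N(f)=1\Big\}.$$

The weight in $\mathcal N$ is chosen so that the maximisers produce elements of $\mathcal S_q$.

**Proposition 4.2.**

1. *For $q\in\mathbb R$ and $B\ge0$, the supremum is attained at a positive function $f_q$. The function $F_q=y^qf_q(u/y)$ belongs to $\mathcal S_q$ and satisfies $F_q\asymp|v|^q$ and $\mathcal LF_q=\mu(q)F_q/|v|$.*
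2. *For $B>0$, the function $\mu$ is strictly convex and its zero set is $\{0,p\}$. The number $p=p(\kappa,B)$ so defined has the sign of $-\Lambda(B)$.*
3. *If $p=0$, there is $F_*\in\mathcal S_0$ with $\mathcal LF_*=0$ and $F_*=\log|v|+O(1)$.*

*Proof.* (1) *Existence.* For $x\le1$, Cauchy–Schwarz gives $|f(x)-f(1)|^2\lesssim\mathcal D(f)\int_x^1s^{-\kappa}ds$. The last integral, as a function of $x$, is $\varpi$-integrable on $(0,1)$.

Next choose $x_1$ such that $-(x^2\varpi)'\ge x^3\varpi/2$ on $[x_1,\infty)$. Integration by parts gives, for $x_2>x_1$,

$$\frac12\int_{x_1}^{x_2}x^3f^2\varpi\le Cf(x_1)^2+2\int_{x_1}^{x_2}x^2|ff'|\varpi\le Cf(x_1)^2+\frac14\int_{x_1}^{x_2}x^3f^2\varpi+4\mathcal D(f).$$

By these two bounds and the Arzelà–Ascoli theorem, sets on which $\mathcal D+\mathcal N$ is bounded are precompact in $L^2((1+x)\varpi)$. Consequently, for every $s>0$,

$$\int(1+x)f^2\varpi\le s\,\mathcal D(f)+C_s\,\mathcal N(f). \tag{4.3}$$

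The supremum is therefore finite and attained. Taking the absolute value, we choose a maximiser $f_q\ge0$. Its Euler equation and natural boundary condition are

$$\mathcal A_qf_q=\frac{\mu(q)f_q}{\sqrt{1+x^2}},\qquad \lim_{x\to0}x\varpi f_q'=0. \tag{4.4}$$

Uniqueness for this differential equation gives $f_q>0$ on $(0,\infty)$.

*Behaviour at zero.* The origin is a regular singular point with exponents $0$ and $1-\kappa$. Since $\kappa>0$, there is an analytic solution $f$ with $f(0)=1$. The expression $x\varpi(ff_q'-f'f_q)$ is constant. It tends to zero at the origin, because $f_q'=o(x^{-\kappa})$ implies $x^\kappa f_q\to0$. Hence $f_q$ is a positive multiple of $f$.

*Behaviour at infinity.* We use the following theorem [17, §12]. Suppose that a matrix $A(x)$ is holomorphic at infinity and $A(\infty)$ has distinct eigenvalues. Then, in a narrow sector around the positive axis, the system $\mathbf y'=xA(x)\mathbf y$ has a fundamental matrix $P(x)x^De^{Q(x)}$. Here $D$ is constant and diagonal, $Q$ is a diagonal polynomial, and $P$ has an asymptotic series in $1/x$ with invertible leading term. This series may be differentiated term by term.

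For $\mathbf y=(f,f')$, equation (4.4) has $A(\infty)=\operatorname{diag}(0,1)$. Substitution shows that one solution grows like a power of $x$ times $e^{x^2/2-Bx}$, and so has $\mathcal D=\infty$. The other has an expansion $x^q\sum_{j\ge0}d_jx^{-j}$ with $d_0\ne0$. Thus $f_q$ is of the second kind, with $d_0>0$. The coefficient of $x^q$ in (4.4) gives $d_1=0$.

It follows that $F_q=u^q\Phi(y/u)$, where $\Phi$ is smooth on $[0,\infty)$, $\Phi(0)>0$ and $\Phi'(0)=0$. With (4.1), this proves (1).

(2) As a supremum of affine functions, $\mu$ is convex, and $\mu(0)=0$. If $\mu$ were affine on an interval, the maximiser at an interior point would be a maximiser throughout that interval. Subtracting two of its Euler equations would make $(x-B)\sqrt{1+x^2}$ constant. So $\mu$ is strictly convex. Test functions supported in $(B,\infty)$ or in $(0,B)$ show that $\mu(\pm\infty)=+\infty$.

If $\Lambda=0$, a constant test function gives $\mu\ge0$, so $0$ is the only zero.

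Suppose $\Lambda\ne0$. By (4.3) and the continuity of $\mu$, we have $\mathcal D(f_q)\to0$ as $q\to0$. By compactness, $f_q$ tends to a positive constant in $L^2((1+x)\varpi)$. Thus $\mu(q)\le q\int(x-B)f_q^2\varpi<0$ for small $q$ with $q\Lambda<0$, and the second zero lies on that side.

(3) Since $\Lambda=0$, we can define $\chi$, up to a constant, by

$$x\varpi\chi'=-\int_0^x(s-B)\varpi\,ds=\int_x^\infty(s-B)\varpi\,ds=\varpi(x)+(\kappa-1)\int_x^\infty\frac{\varpi(s)}s\,ds .$$

Then $F_*=\log y+\chi(u/y)$ satisfies $\mathcal LF_*=0$. The first expression shows that $\chi$ is analytic at zero. Repeated integration by parts in the last one gives a complete, termwise differentiable expansion $\chi'\sim x^{-1}+(\kappa-1)x^{-3}+\cdots$. Hence $F_*=\log u+\Phi(y/u)$, with $\Phi$ smooth on $[0,\infty)$ and $\Phi'(0)=0$. ∎

**Proposition 4.3.** *For fixed $\kappa>0$, the map $B\mapsto p(\kappa,B)$ is a continuous increasing bijection from $(0,\infty)$ onto $(-\infty,1-\kappa)$. As $B\to\infty$,*

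$$1-\kappa-p=O\big(B^{2\kappa-1}e^{-B^2/2}\big).$$

*Proof.* If $p=0$, then $\kappa<1$, so $p<1-\kappa$. Suppose $p\ne0$, and set

$$f=\frac{f_p}{f_p(0)},\qquad\phi=\frac{f'}p,\qquad E(x)=e^{Bx-x^2/2},\qquad\gamma=E\,(f-x\phi),\qquad d=1-\kappa-p.$$

The function $x\varpi\phi$ vanishes at $0$ and at $\infty$, and its derivative is $(B-x)f\varpi$. Hence $\phi>0$. The equation $\mathcal A_pf=0$ also gives

$$(x^\kappa\phi)'=x^{\kappa-1}(B-x)\,\gamma/E,\qquad\gamma'=-d\,E\phi. \tag{4.5}$$

Since $\gamma(0)=1$ and $\gamma(\infty)=0$, we get $d\int E\phi=1$. Therefore $d>0$ and $0<\gamma\le1$.

Let tildes refer to another value $\tilde B$. Integrating $\tilde{\mathcal A}_qf_q$ against $\tilde f_q\tilde\varpi$ and using symmetry yields

$$(\tilde\mu(q)-\mu(q))\int\frac{f_q\tilde f_q\tilde\varpi}{\sqrt{1+x^2}}=-(\tilde B-B)\int(qf_q-xf_q')\,\tilde f_q\tilde\varpi. \tag{4.6}$$

We have $|qf_q-xf_q'|\lesssim f_q/\sqrt{1+x^2}$, so $\mu(q)$ is continuous in $B\ge0$. For $q\ne0$, the ratio $\mu(q)/q$ has the sign of $q-p$. Thus $p$ is continuous. At $B=0$ we have $\mu(q)<0$ for every $q<0$, so $p\to-\infty$ as $B\downarrow0$.

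Take $q=p\ne0$ and $\tilde B>B$ in (4.6). Since $pf-xf'=p\gamma/E$, we obtain $\tilde\mu(p)/p<0$, that is, $p<\tilde p$. For $p=0$ the same conclusion follows from Proposition 4.1.

Finally let $B\ge2$, so that $d$ is bounded. On $[0,B]$ we have $E\ge1$, so (4.5) shows that $\phi\le B/\kappa$ and that $x^\kappa\phi$ increases. Since $E\le e$ on $[0,1/B]$, it follows that $\gamma\ge1/2$ on $[0,1/(CB)]$, with $C\ge1$ depending only on $\kappa$. Hence $x^\kappa\phi\gtrsim B^{1-\kappa}$ on $[1/(CB),B]$, and

$$1\ge d\int_{B-1}^BE\phi\gtrsim d\,B^{1-2\kappa}e^{B^2/2}.\qquad∎$$

### 4.2 Exit estimates

In this subsection $c\le c_*$. Let

$$\theta_r=\inf\{t:|X_t|\le r\},\qquad\zeta_n=\inf\{t:|X_t|\ge n\}.$$

Since $|X|$ has no downward jumps, it visits every radius that it crosses downwards.

**Proposition 4.4.** *There are $r_0\ge2$, $\delta\in(0,1]$ and $C_0\ge1$ with the following property. Suppose $r_0\le r<R=|v|<n$ and $\varepsilon n\le\delta$. Put $S=\theta_r\wedge\zeta_n$ and $P=\mathbb P_v(\zeta_n<\theta_r)$. Then, for all $t\le\infty$,*

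$$\mathbb E_vS\le C_0(r+nP),\qquad \mathbb E_v\big(|\hat X_{S\wedge t}|-R\big)^2\le C_0\,n\,\mathbb E_v[S\wedge t], \tag{4.7}$$

*and*

$$
\begin{aligned}
(R^p/C_0-r^p)/n^p&\le P\le C_0(R/n)^p &&\text{if }p>0,\\
|P\log(n/r)-\log(R/r)|&\le C_0&&\text{if }p=0,\\
(R^p/C_0-n^p)/r^p&\le1-P\le C_0(R/r)^p&&\text{if }p<0 .
\end{aligned}\tag{4.8}
$$

*Proof.* The functions $\hat F$ are bounded on the state space, and the jump rate is bounded before $\zeta_n$. Dynkin's formula therefore applies at $S\wedge t$.

For $q\notin\{0,p\}$ put $G_q=F_q/\mu(q)$, so that $\mathcal LG_q\asymp|v|^{q-1}$ is positive. Since $p<1$, the function $G_1\asymp|v|$ is positive. For $r_0$ large and $\delta$ small, Proposition 3.2 gives $\mathcal G\hat G_1\gtrsim1$ in the annulus $r_0\le|v|\le n$. This shows that $S$ is integrable and proves the first bound in (4.7).

Proposition 3.2 also applies to $|v|^2\in\mathcal S_2$ and $|v|\in\mathcal S_1$. Their truncations have drifts $O(n)$ and $O(1)$, and expanding the square proves the second bound.

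If $p\ne0$, set $F_*=F_p$. Choose $s\in(0,\eta)$ with $p\pm s\ne0$, and define

$$V^\pm=F_*\pm\big(G_{p-s}+\varepsilon^sG_{p+s}\big).$$

By Proposition 3.2, in the annulus,

$$\pm\mathcal G\hat V^\pm\ge|v|^{p-1}\Big[C^{-1}\big(|v|^{-s}+(\varepsilon|v|)^s\big)-C\big(|v|^{-\eta}+\varepsilon|v|\big)\Big].$$

This is nonnegative after increasing $r_0$ and decreasing $\delta$. With a further such adjustment, on $r_0\le|v|\le2n$ we have $V^\pm\asymp|v|^p$ if $p\ne0$, and $V^\pm=\log|v|+O(1)$ if $p=0$.

Now $|\hat X_S|\in[n,2n]$ with probability $P$, and otherwise $|\hat X_S|=r$. Optional stopping for both $V^+$ and $V^-$ gives

$$Pn^p+(1-P)r^p\asymp R^p\quad(p\neq0),\qquad P\log n+(1-P)\log r=\log R+O(1)\quad(p=0).$$

These relations imply (4.8). ∎

Define

$$\omega(n)=\begin{cases}n^{-p},&p>0,\\ 1/\log n,&p=0,\\ 1,&p<0.\end{cases}$$

Fix $N\ge4$ such that $N^{|p|}\ge2C_0$ if $p\ne0$, and $\log N\ge2C_0$ if $p=0$. Since $p<1$, Proposition 4.4 gives the following bounds for each fixed $r\ge r_0$, uniformly in $n\ge N^2r$ and $\varepsilon\le\delta/n$:

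$$\mathbb P_v(\zeta_n<\theta_r)\lesssim|v|\,\omega(n),\qquad\mathbb E_v[\theta_r\wedge\zeta_n]\lesssim|v|\,n\,\omega(n)\qquad\text{for all }v, \tag{4.9}$$

$$\mathbb P_v(\zeta_n<\theta_r)\gtrsim\omega(n)\qquad\text{for }|v|\ge Nr, \tag{4.10}$$

$$\mathbb P_v(\theta_r<\zeta_n)\gtrsim n^p\omega(n)\quad\text{for }|v|\le n/N,\quad\text{with }\asymp\text{ when }|v|=n/N. \tag{4.11}$$

For starting points outside the annulus these bounds are immediate.

From now on, fix the initial state $(h,\ell)$ with $h>h_-$. Constants may depend on it. By Proposition 3.1(3), we can fix $r\ge r_0$, independent of $h$ and of $c\le c_*$, such that

$$H_t\le h_-\ \Longrightarrow\ |X_t|<r. \tag{4.12}$$

The next result transfers upper bounds from $\theta_r$ to $\tau$.

**Proposition 4.5.** *Let $n\in(r,\infty]$, and let $\mathcal C(S)$ denote either $\mathbf 1_{\{\zeta_n<S\}}$ or $S\wedge\zeta_n$. Suppose $\mathbb E_v\mathcal C(\theta_r)\le A|v|^2$ for all $v$, with $A\ge1$ in the second case. Then $\mathbb E_v\mathcal C(\tau)\lesssim A|v|^2$, uniformly in $n$, $A$ and $c\le c_*$.*

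*Proof.* Let $s_t=\sup_{|v|\le r}\mathbb E_v\mathcal C(\tau\wedge t)$, which is finite. The strong Markov property at $\theta_r$ gives $\mathbb E_v\mathcal C(\tau\wedge t)\le A|v|^2+s_t$ for every $v$.

If $|v|\le r$, the process stays in this ball before $\Theta_1$, and $\mathbb E_v|X_{\Theta_1}|^2\le C$. Restarting at $\Theta_1$ and using Proposition 3.1(4), we get $s_t\le CA+(1-q_0)s_t$. Hence $s_t\lesssim A$, and we let $t\to\infty$. ∎

For $n\ge N^2r$ and $\varepsilon n\le\delta$, we conclude that

$$\mathbb P(\zeta_n<\tau)\asymp\omega(n),\qquad\mathbb E[\tau\wedge\zeta_n]\lesssim n\,\omega(n). \tag{4.13}$$

The upper bounds follow from (4.9) and Proposition 4.5. For the lower bound, first reach radius $Nr$ by Proposition 3.1(5), and then apply (4.10) and (4.12).

### 4.3 Overtopping and drawdown

We can now say when height replaces discharge capacity.

**Theorem 4.1.** *Under the standing assumption, for any $h>h_-$ and $\ell\ge b$, we have $\lim_{K\to\infty}\psi(K)=0$ if and only if*

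$$c<c_*,\qquad\text{or}\qquad c=c_*,\quad\kappa<1\quad\text{and}\quad\beta\ge\beta_*:=a\sqrt{\frac{m_2}{2gm}}\;B_*(\kappa),$$

*where $B_*(\kappa)$ is the unique positive zero of $B\mapsto D_{1-\kappa}(-B)$.*

*Proof.* By Proposition 3.1(1), the limit equals $\mathbb P(\tau=\infty)$.

*Critical case.* The times $\zeta_n$ are finite and increase to infinity, so $\mathbb P(\tau=\infty)=\lim_n\mathbb P(\zeta_n<\tau)$. By (4.13), this vanishes exactly when $p\ge0$. Propositions 4.1 and 4.2 turn this into the stated condition.

*Subcritical case.* Let $V=\varepsilon y^2/2+2u/a$. By (3.1),

$$\mathcal GV=2\kappa/a-\varepsilon(u+\tilde\nu).$$

There is thus $A_0\ge1$, independent of $\varepsilon\in(0,1)$, such that $\mathcal GV\le-2\kappa/a$ outside $\mathcal O=\{|v|\le A_0/\varepsilon\}$. Also $\mathcal GV\le2\kappa/a$ everywhere, and $V\ge0$. Dynkin's formula and localisation give, for every stopping time $S$,

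$$\mathbb E_vS\le2\,\mathbb E_v\int_0^S\mathbf 1_{\mathcal O}(X_t)\,dt+C|v|^2. \tag{4.14}$$

If $S$ is a hitting time and $\mathbb P_v(S\le t_1)\ge q_1>0$ for all $v\in\mathcal O$, then successive trials of length $t_1$ started in $\mathcal O$ give

$$\sup_v\mathbb E_v\int_0^S\mathbf 1_{\mathcal O}(X_t)\,dt\le t_1/q_1. \tag{4.15}$$

For fixed $\varepsilon$, this applies to $S=\tau$ by Proposition 3.1(4). Hence $\mathbb E\tau<\infty$.

*Supercritical case.* Since $cm>a$, a small $\vartheta>0$ satisfies $a\vartheta+\int(e^{-\vartheta cz}-1)\pi(dz)\le0$. Then $e^{-\vartheta\lambda_t}$ is a supermartingale. By Proposition 3.1(3), on $\{\tau<\infty\}$ we have $\lambda_\tau\le\ell_1:=ch_-+(\ell\vee M)$. With positive probability, $\lambda$ exceeds $\ell_1+1$ before $\tau$. From there it returns to $\ell_1$ with probability at most $e^{-\vartheta}$. Hence $\mathbb P(\tau=\infty)>0$. ∎

**Remark 4.1.** Torricelli's exponent is the borderline one. The proofs use only that $\nu$ is Lipschitz and bounded away from zero on $(0,\infty)$, with $\nu(h)=\beta\sqrt{2gh}+O(1)$. Take $c=c_*$ and any positive, locally Lipschitz release rule on $[0,\infty)$. By comparison, $\mathbb P(\tau=\infty)>0$ if the release is $o(\sqrt h)$. If $\kappa<1$ and the ratio of the release to $\sqrt h$ tends to infinity, then $\tau<\infty$ a.s.

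The next theorem gives the rates. Its first part holds in a window below the critical point.

**Theorem 4.2.** *Under the standing assumption, fix $h>h_-$ and $\ell\ge b$.*

1. *There are $K_1,\delta_1>0$ such that, uniformly in $K\ge K_1$ and $0\le\varepsilon\le\delta_1/\sqrt K$,*
$$\psi(K)\asymp\begin{cases}K^{-p/2},&p>0,\\ 1/\log K,&p=0,\\ 1,&p<0.\end{cases}$$
2. *If $c=c_*$, then $\mathbb P(\tau>t)\asymp\omega(t)$ as $t\to\infty$.*
3. *If $c=c_*$ and $p<0$, and we let $h\to\infty$ with $\ell$ fixed, then $\mathbb P(\tau<\infty)\asymp h^{p/2}$.*

*Proof.* (1) Let $k=\sqrt{2(K-h_0)/(m\sigma)}$, so that $T_K$ is the first time $Y\ge k$. As $\zeta_k\le T_K$, the upper bound follows from (4.13).

For the lower bound take $n=Ak$, with $A$ a large constant. Choose $\delta_1$ so that $\varepsilon n\le\delta$. By (4.13), it suffices to show that $T_K<\tau$ has conditional probability at least $1/2$ given $\zeta_n<\tau$.

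If $T_K\le\zeta_n$, there is nothing to prove. Otherwise restart at $\zeta_n$, from a state with $y<k$ and $u\ge(A-1)k$. Let

$$S=T_K\wedge\inf\{t:U_t\le u/2\},\qquad Q=\frac{Y^2}2-\frac U{a(1-\varepsilon)}=-\frac{\lambda-cH+ch_0}{cm\sigma}.$$

The process $Q$ is continuous, and $Q\ge-C$ by Proposition 3.1(3) applied from the original initial state. Before $S$ we have $Q\le k^2/2$ and, for $A$ large,

$$\dot Q=\frac{U-\kappa/a}{1-\varepsilon}-\tilde\nu\ge U-Bk-C\ge\frac U2 .$$

Thus $\int_0^SU_t\,dt\le2k^2$ for large $k$, and in particular $S<\infty$.

By (3.1), the drift accumulated by $U$ up to $S$ is at least $-2a\varepsilon k^2\ge-2ak\ge-u/4$. The martingale part of $U$ has predictable bracket at most $2\int_0^SU_t\,dt\le4k^2$. Chebyshev's inequality gives

$$\mathbb P(U_S\le u/2)\le64k^2/u^2\le1/2 .$$

On the complementary event, $S=T_K$. Finally $U\ge u/2>r$ on $[0,S]$, so $S<\tau$ by (4.12).

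(2) By (4.13),

$$\mathbb P(\tau>t)\le\mathbb P(\zeta_t<\tau)+t^{-1}\mathbb E[\tau\wedge\zeta_t]\lesssim\omega(t).$$

Conversely, let $\rho=16C_0t$. By the second bound in (4.7), a process started at radius $\rho$ leaves $\rho/2<|v|<2\rho$ by time $t$ with probability at most $8C_0t/\rho=1/2$. On $\{\zeta_\rho<\tau\}$, the process must pass from radius $\rho$ to radius $r<\rho/2$ before drawdown. Hence $\mathbb P(\tau>t)\ge\frac12\mathbb P(\zeta_\rho<\tau)\gtrsim\omega(t)$.

(3) Letting $n\to\infty$ in (4.8) gives $\mathbb P_v(\theta_r<\infty)\asymp|v|^p\asymp h^{p/2}$. By (4.12) and Proposition 3.1(4), the ratio of $\mathbb P(\tau<\infty)$ to this probability lies in $[q_0,1]$. ∎

For subcritical rainfall, every spillway draws the flood down eventually. The threshold then appears in the time that this takes.

**Theorem 4.3.** *Under the standing assumption, fix any $\kappa,B>0$, $h>h_-$ and $\ell\ge b$. As $c\uparrow c_*$,*

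$$\inf_\alpha\mathbb E\,\tau^\alpha=\mathbb E\,\tau\asymp\Big(1-\frac c{c_*}\Big)^{p(\kappa,B)-1}.$$

*Proof of the lower bound.* The equality is Proposition 3.1(1). Put $n=\delta/\varepsilon$ and $t_*=\inf_{|v|\ge n/N}\mathbb E_v\theta_r$. Since there are no downward jumps, the infimum may be restricted to $|v|=n/N$.

From such a point, the radius has changed by at least $n/(2N)$ at time $\theta_r\wedge\zeta_n$. Hence (4.7) gives $\mathbb E_v[\theta_r\wedge\zeta_n]\gtrsim n$. Restarting at $\zeta_n$ and using (4.11), we find that either $t_*=\infty$ or

$$t_*\ge C^{-1}n+\big(1-Cn^p\omega(n)\big)t_* .$$

In both cases $t_*\gtrsim n^{1-p}/\omega(n)$. By (4.12) and (4.13),

$$\mathbb E\tau\ge\mathbb P(\zeta_n<\tau)\,t_*\gtrsim n^{1-p}.$$

*Proof of the upper bound.* Recall the set $\mathcal O=\{|v|\le A_0n/\delta\}$ from (4.14).

Apply Proposition 4.4 to the *critical* process, with inner radius $n/N$ and outer radius $NA_0n/\delta$. The ratio of these radii is constant. By (4.8), from any point of $\mathcal O$ the inner ball is reached first with probability bounded below. By (4.7), the mean exit time is $O(n)$. Markov's inequality then gives

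$$\mathbb P_v(\theta_{n/N}\le Cn)\ge C^{-1}\qquad(v\in\mathcal O).$$

By Proposition 3.1(2), the same bound holds for $c<c_*$. So, by (4.15), the mean time spent in $\mathcal O$ before $\theta_{n/N}$ is $O(n)$ from every state.

Let $s_t=\sup_v\mathbb E_v\int_0^{\theta_r\wedge t}\mathbf 1_{\mathcal O}(X_s)\,ds$. Run the process until $\theta_{n/N}$, and then until it next has radius at most $r$ or at least $n$. The second stage has mean length $O(n)$ by (4.7), and (4.11) gives

$$s_t\le Cn+\big(1-C^{-1}n^p\omega(n)\big)s_t .$$

Thus $s_\infty\lesssim n^{1-p}/\omega(n)$. By (4.9) and $\omega(n)\lesssim n^{-p}$,

$$\mathbb E_v\int_0^{\theta_r}\mathbf 1_{\mathcal O}(X_t)\,dt\le\mathbb E_v[\theta_r\wedge\zeta_n]+\mathbb P_v(\zeta_n<\theta_r)\,s_\infty\lesssim|v|\,n^{1-p}.$$

Now (4.14) gives $\mathbb E_v\theta_r\lesssim|v|^2n^{1-p}$ for all $v$. Proposition 4.5, with infinite outer radius, yields $\mathbb E\tau\lesssim n^{1-p}$. ∎

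**Remark 4.2.** By (3.1), the mean rainfall intensity relaxes on the time scale $1/(a\varepsilon)$. For $\kappa<1$, the least mean drawdown time is much shorter than this scale if $\beta>\beta_*$, comparable to it if $\beta=\beta_*$, and much longer if $\beta<\beta_*$. By Proposition 4.3, it is of order $\varepsilon^{-s}$, where $s$ takes every value in $(\kappa,\infty)$ as the spillway varies.

## 5 Numerical illustration

The threshold is computed by integrating the scalar equation (4.2) up to its zero. For instance, $B_*(1/2)\approx0.765$. The approximate values in this section play no part in the proofs.

The parameters of [7] are $a=0.3$, $b=0.01$, $g=9.806$ and $\beta=1.2$, with marks $10,15,20$ of probabilities $0.5,0.4,0.1$. They give:

| $m$ | $m_2$ | $c_*$ | $\kappa$ | $B$ | $B_*(\kappa)$ | $\beta_*$ |
|---|---|---|---|---|---|---|
| 13 | 180 | 0.0231 | 0.0626 | 4.76 | 0.080 | 0.020 |

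The sensitivity analysis of [7] therefore crosses the critical point. The values $c=10^{-4},10^{-3},10^{-2}$ are subcritical. The central value $c=0.1$ has branching ratio $13/3$. For this value and for $c=1$, in the model without the numerical cap on the intensity, the overtopping probability stays bounded away from zero however high the dam is.

At $c=c_*$, the spillway of [7] is well above the threshold. Since $p<1-\kappa$, the risk nevertheless decays more slowly than $K^{-0.47}$, and this remains true for every larger spillway. If the baseline $b$ is raised to $0.16$, then $\kappa>1$ and no spillway of this type makes the risk vanish.

## 6 Concluding remarks

Under critical Hawkes rainfall with an exponential kernel, a Torricelli spillway must reach an explicit minimal capacity before extra height can remove the risk of overtopping during a drawdown. Beyond that capacity, the spillway sets the power at which height reduces the risk. This power is always below $(1-\kappa)/2$, and it approaches that limit at least at a Gaussian rate, so very large spillways improve it only slightly.

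Our estimates are sharp up to constant factors, and we have not shown that the corresponding ratios converge. They concern safety criteria, for which full opening is optimal, and do not describe the revenue-maximising policy of [7]. Long-memory kernels and marks of infinite variance scale differently and remain to be studied.
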